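# Shields Enforce Exactly the Convex Specifications in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shield corrects the actions of an untrusted agent at runtime. Heck et al. recently showed that, for a probabilistic safety threshold, no shield can both make every policy safe and leave every safe policy unchanged. The reason is that a shield sees one path, while the specification concerns all paths. We determine what can be enforced from a bounded number of paths. In episodic MDPs, a closed specification on $d$ expected values can be enforced exactly, with arbitrarily little interference with safe policies, if and only if it is convex. For interference $\varepsilon$, it suffices to simulate the agent $\tilde O(d^3/\varepsilon^3)$ times. This number does not depend on the model, the horizon or the thresholds, and no strictly feasible policy is needed. With more simulations, still independent of the model, the interference with *every* policy is within $\varepsilon$ of the least possible. We also give an online shield for learning agents that uses no simulation, and prove that its worst-case interference and its convergence exponent are optimal.

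## 1 Introduction

A shield stands between an agent and a Markov decision process (MDP). It knows the model, treats the agent as a black box, and may replace the actions that the agent proposes. For qualitative safety, classical shields [1] guarantee the specification and never disturb an agent that already meets it. Most requirements on stochastic systems are quantitative, however. A crash must be improbable, a delivery must be probable, expected energy use must stay within a budget, or two groups must be served equally often. This paper asks which such requirements a shield can enforce, and how much it has to interfere.

*One path is not enough.* The probabilistic shields of Jansen et al. [2] do not guarantee a global threshold. Heck, Macák, Andriushchenko, Češka and Junges [3] give shields that do, and they identify a basic obstacle. Let a fair coin lead to one of two states, each offering a harmless action and a fatal one, and let the tolerated failure probability be $1/2$. A policy is safe if it is fatal in at most one state. A shield sees only one state, so it must sometimes overrule a safe policy. Randomization does not remove the problem: the two fatal actions can be passed with probabilities summing to at most one.

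*Testing is not enough either.* A shield can see more paths by watching earlier episodes or by simulating the agent. But it cannot simply test the agent and then trust it. For a threshold $\nu$, the agent may misbehave on a $2\nu$ fraction of the paths, and finding one takes about $1/\nu$ simulations. Sampling cannot confirm an equality constraint at all. When constraints conflict, there is also no safest policy to fall back on.

*Convexity is the dividing line.* We show that a shield does not need to find out whether the agent is safe. Every convex specification can be enforced *exactly*, against every policy, from a number of simulations that depends only on the dimension of the specification and the tolerated interference. The same number serves for $\nu=10^{-1}$ and for $\nu=10^{-12}$, and for equality constraints. For every non-convex specification, the worst-case interference with safe policies is one, whatever the number of simulations.

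*Unsafe agents.* Shields matter most when the agent is unsafe, and permissiveness towards safe policies says nothing about this case. We bound the interference with every agent. With lookahead, our shield is within $\varepsilon$ of a shield that knows the entire policy. Without any simulation, an agent at distance $\delta$ from safety is disturbed in asymptotically at most a $\delta\ln(e/\delta)$ fraction of the episodes, and this function is optimal.

**Table 1.** Overview. Here $\varphi(\delta)=\delta\ln(e/\delta)$, and opt is the least possible interference.

| Shield | Information | Specification | Exactly safe for | Interference |
|---|---|---|---|---|
| Classical [1] | one path | qualitative | each episode | 0 if the policy is safe |
| Pessimistic, constructed [3] | one path, logs | one threshold | each episode | no quantitative bound |
| Thm. 1 | $T$ real episodes | convex | the average episode | $\varphi(\delta)+\tilde O(d\,T^{-1/3})$ |
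| Thm. 2(a) | $\tilde O(d^3/\varepsilon^3)$ rollouts | convex | each episode | $\varphi(\delta)+\varepsilon$ |
| Thm. 2(b) | $\tilde O(d^3)\,2^{\tilde O(1/\varepsilon)}$ rollouts | convex | each episode | $\mathrm{opt}+\varepsilon$ |

*The ledger shield.* All our upper bounds come from one construction. The shield keeps a vector of debt, and measures it by the number of episodes it would need to repay that debt on its own. The debt sets a price on the agent's actions. The main difficulty is to record each episode without bias, although rare events may carry arbitrarily large debt. We solve this by charging for rare states before they are entered, and by taking over when they are.

*Contributions.* We give (1) a characterization of the enforceable specifications, (2) exactly safe shields with near-minimal interference for every policy, and (3) an online shield for adaptive agents with matching lower bounds. Proofs are in Appendix A.

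## 2 Preliminaries

*Markov decision processes.* An MDP $\mathcal M=(S,s_0,\mathrm{Act},\mathcal P)$ has finitely many states and actions. We assume that it is *episodic*: from every state, every policy reaches a terminal state almost surely. The expected length of an episode is then bounded over all policies. A finite horizon can be encoded by a step counter. Policies may be randomized and history-dependent.

*Specifications.* Each state-action pair has a reward vector $r(s,\alpha)\in\mathbb R^d$. The *outcome* of an episode is the sum of its rewards, and $\mu(\pi)$ is the expected outcome under $\pi$. A *specification* is a closed set $K\subseteq\mathbb R^d$. A policy is *safe* if $\mu(\pi)\in K$, and we assume that a safe policy exists.

**Example 1.** Let $r(s,\alpha)$ be the probability of entering a bad terminal state, and let $K=(-\infty,\nu]$. This is the specification of [3]. Conjunctions of upper and lower bounds, as in multi-objective model checking [4], are convex. So are bounds on conditional probabilities, equalities between probabilities, and lower bounds on the entropy of the terminal state. Disjunctions are in general not convex.

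*Standard facts.* We use three facts about episodic MDPs [5].

- A controller with private coins and memory induces the same path distribution as some policy.
- The vectors of expected state-action counts are the nonnegative solutions of the linear flow equations, and they form a polytope.
- For every scalar cost, some memoryless policy minimizes the expected total cost from all states.

## 3 Shields That See Many Paths

In each step, a shield sees the agent's action distribution and an action drawn from it, the *proposal*. It passes the proposal or replaces it, using private coins and memory. An episode is *touched* if some proposal is replaced. The probability of touching an episode bounds the change in the expectation of every $[0,1]$-valued function of the path. It therefore bounds the agent's loss on any such task, known to the shield or not.

### 3.1 Guarantees

**Definition 1 (Rollout Shield).** A *rollout* simulates the agent's policy in the model, starting from a finite path chosen by the shield. An *$n$-rollout shield* controls one real episode and uses at most $n$ rollouts. Its *interference* with $\pi$ is the probability that the real episode is touched.

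**Definition 2 (Online Shield).** An *online shield* controls $T$ consecutive episodes and uses no rollouts. Before episode $t$, the agent chooses a policy $\pi_t$, which may depend on the earlier episodes and on private coins. The *interference* is the expected fraction of touched episodes.

> **(S+): Strong safety.** A rollout shield is *safe* if, for every policy, the expected outcome of the real episode lies in $K$.
>
> **(S$_T$): Safety over $T$ episodes.** An online shield is *safe* if, for every agent, the expected average outcome of the $T$ episodes lies in $K$.

Expectations include the shield's coins and rollouts. Guarantee (S+) is the strong safety of [3]: the policy induced by the shield is safe. Neither guarantee has a tolerance or a confidence parameter.

**Definition 3 (Distance and Least Interference).** Let $\delta(\pi)$ be the infimum, over safe policies $\pi'$, of the total variation distance between the path distributions of $\pi$ and $\pi'$. Let $\mathrm{opt}(\pi)$ be the infimum of the interference over all shields that know $\pi$ completely and make it safe.

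Both quantities vanish for safe policies. A shielded and an unshielded episode can be coupled until the first replacement, so $\delta(\pi)\le\mathrm{opt}(\pi)$. We write $\varphi(\delta)=\delta\ln(e/\delta)$, with $\varphi(0)=0$.

### 3.2 Main Results

**Theorem 1.** *Let $K$ be convex and $T\ge1$. There is a safe online shield whose interference with every agent is at most*
$$\varphi(\bar\delta)+\frac{25\,d\ln(eT)}{T^{1/3}},\qquad\text{where }\ \bar\delta=\mathbb E\Big[\frac1T\sum_{t=1}^T\delta(\pi_t)\Big].$$

**Theorem 2.** *Let $K$ be convex and $0<\varepsilon\le1/2$. For some $n=O\big((d/\varepsilon)^3\log^3(d/\varepsilon)\big)$, the following hold.*

*(a) There is a safe $n$-rollout shield whose interference with every policy $\pi$ is at most $\varphi(\delta(\pi))+\varepsilon$. All its rollouts start at $s_0$.*

*(b) There is a safe shield with $n\cdot\exp\big(O(\varepsilon^{-1}\log^2(1/\varepsilon))\big)$ rollouts whose interference with every policy $\pi$ is at most $\mathrm{opt}(\pi)+\varepsilon$.*

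*The implied constants are absolute.*

**Theorem 3.** *Let $K$ be non-convex. For all $n$ and $\varepsilon>0$, there is an acyclic MDP on which every safe $n$-rollout shield has interference at least $1-\varepsilon$ with some safe, deterministic, memoryless policy.*

Call $K$ *enforceable* if for every $\varepsilon>0$ there is an $n$ with the following property: every MDP that has a safe policy has a safe $n$-rollout shield whose interference with safe policies is at most $\varepsilon$.

**Corollary 1.** *A specification is enforceable if and only if it is convex.*

**Remark 1.** One cannot ask for $\varepsilon=0$. Give the example from the introduction $2(n+1)$ equally likely branches. Any $n+1$ observed fatal actions are consistent with a safe policy. A shield that never touches safe policies therefore passes the policy that is fatal everywhere.

## 4 Shielding One Episode

Throughout Sections 4 and 5, $K$ is convex.

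### 4.1 Measuring Debt

Call a state-action pair *usable* if some safe policy takes it with positive probability. The usable pairs form a sub-MDP $\mathcal M'$, and our shields execute only usable pairs. This restriction plays the role of the classical shield. Let $A$ be the polytope of expected outcomes achievable in $\mathcal M'$.

**Lemma 1.** *$K$ contains a point of the relative interior of $A$.*

Suppose that $A$ is a single point. Then it suffices to take over at the first unusable proposal. This has probability at most $\delta(\pi)$, so Theorems 1 and 2 hold.

Otherwise, we replace $K$ by $K\cap A$ and project all vectors orthogonally onto the span of $A-A$. The projection is injective on $A$ and does not increase $d$. We may thus assume that $K\subseteq A$, and that $K-A$ is a compact convex set with $0$ in its interior. Define
$$W(u)=\max_{x\in K}u\cdot x-\min_{y\in A}u\cdot y,\qquad B=\{u:W(u)\le1\},\qquad v(D)=\max_{u\in B}u\cdot D .$$
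The convex body $B$ is the polar of $K-A$. By the bipolar theorem, for $k>0$,
$$v(D)\le k\iff D=k(x-y)\ \text{ for some }x\in K,\ y\in A. \tag{1}$$
Thus $v(D)$ is the number of episodes needed to repay a debt $D$: after $k$ episodes with mean $y$, the total $D+ky$ lies in $kK$.

### 4.2 Takeover Rules

For $u\in\mathbb R^d$, let $V_u(s)$ be the least expected total of $u\cdot r$ from $s$ in $\mathcal M'$. Let $f_u$ be a memoryless policy that attains it from all states. The *cost* of a usable pair is
$$c_u(s,\alpha)=u\cdot r(s,\alpha)+\sum_{s'}\mathcal P(s,\alpha,s')V_u(s')-V_u(s)\ \ge 0 .$$
Unusable pairs have cost $\infty$. By telescoping, every policy $\sigma$ of $\mathcal M'$ satisfies
$$\mathbb E_\sigma\sum_k c_u(s_k,\alpha_k)=u\cdot\mu(\sigma)-V_u(s_0). \tag{2}$$
If $\sigma$ is safe, this is at most $W(u)$.

**Example 2.** Take one threshold with $V_{\min}<\nu<V_{\max}$, where $V_{\min}$ and $V_{\max}$ are the extreme failure probabilities. A debt $D>0$ has $v(D)=D/(\nu-V_{\min})$. For $u=1$, the cost is the summand of the *incurred risk* of [3], without the weighting by path probabilities.

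**Definition 4 (Takeover Rule).** A *takeover rule* $\rho$ passes proposals until it *fires*, at the latest at the first unusable proposal. From that step on, the shield follows $f_u$. Let $\tau$ be the step at which $\rho$ fires, or the length of the episode if it never does. With $X_k=\sum_{j<k}c_u(s_j,\alpha_j)$, the *price* of $\rho$ against $\pi$ is
$$J_u(\rho,\pi)=\Pr(\rho\text{ fires})+\mathbb E\,X_\tau .$$

The *cap rule* with parameter $a\in(0,1]$ draws a standard exponential variable $\xi$ and sets $Z=\max\{0,\ln(1/a)-\xi\}$. It fires when passing the proposal would raise the accumulated cost above $Z$.

**Lemma 2.** *The cap rule has $X_\tau\le\ln(1/a)$. Its price against every $\pi$ is at most $W(u)+a+\delta(\pi)\ln(1/a)$.*

**Lemma 3.** *For $0<\varepsilon\le1/2$, there is a rule that uses $\exp\big(O(\varepsilon^{-1}\log^2(1/\varepsilon))\big)$ rollouts and has $X_\tau\le\ln(e/\varepsilon)$. Its price against every $\pi$ is at most $W(u)+\mathrm{opt}(\pi)+3\varepsilon$.*

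### 4.3 Guarded Episodes

A takeover rule controls only the direction $u$. To record the debt, we need an unbiased estimate of the whole expected outcome. The observed outcome is unsuitable, because its size relative to $K-A$ has no bound independent of the model. The following construction replaces it.

**Definition 5 (Guard).** Let $\mathcal E\subseteq B$ be a full-dimensional ellipsoid with centre $u$, and let $R\ge1$. Choose $\ell_1,\dots,\ell_d\in\mathcal E$ maximizing $|\det(\ell_1,\dots,\ell_d)|$, and put $\ell_{d+i}=2u-\ell_i\in\mathcal E$. A bar denotes the average over $i=1,\dots,2d$.

Let $U_i(s)$ be the expected total of $c_{\ell_i}$ under $f_u$ from $s$. Call $s$ *hot* if $\bar U(s)>R$, and set
$$\gamma_i(s,\alpha)=c_{\ell_i}(s,\alpha)+\sum_{s'\text{ hot}}\mathcal P(s,\alpha,s')\,U_i(s').$$
The *guarded version* of a rule $\rho$ fires as soon as one of the following holds:

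- $\rho$ fires;
- the current state is hot;
- passing the proposal would raise the accumulated sum of $\bar\gamma$ above $R$.

With $\tau$ the firing time of the guarded rule, let
$$N_i(\tau)=\sum_{k<\tau}\gamma_i(s_k,\alpha_k)+U_i(s_\tau)\,\mathbf 1[s_\tau\text{ is not hot}].$$
The *estimate* $Y\in\mathbb R^d$ is defined by $\ell_i\cdot Y=V_{\ell_i}(s_0)+N_i(\tau)$ for $i\le d$.

Write $\|g\|_{\mathcal E}=\max_{\ell\in\mathcal E}|\ell\cdot g|$.

**Lemma 4.** *Let $\rho$ always satisfy $X_\tau\le\Lambda-1$, and let $\rho'$ be its guarded version. For every policy $\pi$ and every $x\in K$:*

1. *$\mathbb E\,Y$ is the expected outcome of the episode shielded by $\rho'$.*
2. *$\|Y-x\|_{\mathcal E}\le5dR$ always, and $\mathbb E\|Y-x\|_{\mathcal E}\le3d\Lambda$.*
3. *$J_u(\rho',\pi)\le J_u(\rho,\pi)+2\Lambda/R$.*

No parameter of the MDP appears in these bounds. This is the source of the uniformity in Theorems 1 and 2.

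## 5 Ledger Shields

The direction $u$ should nearly maximize $u\cdot D$ over $B$, while leaving room for an ellipsoid around it. We obtain both from
$$F(\theta)=\ln\Big(\frac1{\operatorname{vol}B}\int_Be^{\theta\cdot u}\,du\Big).$$
Its gradient and Hessian are the mean and covariance of the density proportional to $e^{\theta\cdot u}$ on $B$. Put $\|g\|_\theta=(g^\top\nabla^2F(\theta)g)^{1/2}$ and
$$\mathcal E(\theta)=\{\nabla F(\theta)+\nabla^2F(\theta)^{1/2}w:\ |w|\le1\}.$$
Then $\|g\|_{\mathcal E(\theta)}=|\nabla F(\theta)\cdot g|+\|g\|_\theta$.

Bubeck and Eldan [6] show that $F$ is self-concordant and that its convex conjugate is a self-concordant barrier for $B$. We use two standard consequences [7]:

- **(F1)** $\mathcal E(\theta)\subseteq B$ for all $\theta$.
- **(F2)** $\nabla^2F(\theta+g)\preceq(1-\|g\|_\theta)^{-2}\,\nabla^2F(\theta)$ whenever $\|g\|_\theta<1$.

**Definition 6 (Ledger Shield).** For $T\ge d^3$, set
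$$\Lambda=\ln(eT),\quad R=T^{1/3}/d,\quad G=5dR,\quad \eta=T^{-2/3}/10,\quad \Gamma=G+d/\eta .$$
Start with $D_0=0$. For $t=1,2,\dots$, as long as $v(D_{t-1})+\Gamma\le T-t$, run a *trusting episode*:

1. Let $u_t=\nabla F(\eta D_{t-1})$, and let $x_t$ maximize $u_t\cdot x$ over $K$.
2. Choose a takeover rule for $u_t$ with $X_\tau\le\ln T$. Guard it using $\mathcal E(\eta D_{t-1})$ and $R$.
3. Run the episode, obtain the estimate $Y_t$, and set $D_t=D_{t-1}+Y_t-x_t$.

Let $m<T$ be the number of trusting episodes. Write $D_m=(T-m)(x-y)$ with $x\in K$ and $y\in A$. In all remaining episodes, follow a policy of $\mathcal M'$ with expected outcome $y$.

**Lemma 5.** *The ledger shield is well defined and safe. Let $p_t$ be the price against $\pi_t$ of the guarded rule in episode $t$. The expected number of touched episodes is at most*
$$\mathbb E\sum_{t\le m}\big(p_t-W(u_t)\big)+20\,d\Lambda T^{2/3}.$$

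Safety is exact because the estimates and repayments add up to a point of $TK$ on every run, and the estimates are unbiased.

Theorem 1 follows by using cap rules and learning their parameter. For Theorem 2, the shield picks a uniformly random $t\le T$, simulates the first $t-1$ episodes, and treats the real episode as episode $t$.

## 6 Limits of Online Shielding

Both terms in Theorem 1 are necessary.

**Theorem 4.** *Let $T\ge1$.*

*(a) For all $\delta\in(0,1)$ and $\varepsilon>0$, there is an MDP with a single reachability threshold on which every safe online shield has interference at least $\varphi(\delta)-\varepsilon$ with some fixed deterministic policy $\pi$ satisfying $\mathrm{opt}(\pi)\le\delta$.*

*(b) For $K=\{0\}\subseteq\mathbb R^2$, there are an MDP and an agent that uses only safe policies such that every safe online shield has interference at least $T^{-1/3}/7$ with this agent.*

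Part (a) separates online shields from those of Theorem 2(b). No fixed number of past episodes can replace the ability to simulate the agent from the current path.

## 7 Related Work

*Probabilistic shielding.* The closest work is [3], from which we take the question, guarantee (S+) and the idea of tracking incurred risk. Its online shields are safe in each episode, which is stronger than (S$_T$). They handle one threshold and come with no rate for interference. Hamel-De le Court et al. [8, 9] obtain sound and optimal shields by letting the agent allocate a risk budget among successor states. This extends the agent's action space, whereas our agents are unmodified. Corollary 1 is in the spirit of Schneider's characterization of enforceable trace properties [10].

*Correcting black boxes.* Joshi et al. [11] maximize agreement with a given one-step decision rule under one chance constraint. Their risk control is exact when a fallback without risk exists. Fairness shields [12] enforce empirical fairness on a stream of decisions, with optimal cost for a known input distribution. Sampling correctors [13] repair a distribution using samples from it. Our shields must additionally act step by step, without control over the transitions.

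*Constrained learning.* In unknown MDPs, the sample complexity of finding an exactly feasible, near-optimal policy depends on a strict feasibility margin [14]. Recent algorithms without such a margin allow sublinear violation [15]. In our setting the model is known and the agent is unknown, and neither a margin nor a violation is needed.

*Techniques.* The ledger follows Blackwell approachability in its no-regret form [16, 17], which was applied to convex constraints in reinforcement learning in [18]. Estimation within the ellipsoid of a self-concordant barrier comes from bandit optimization [19], and the maximal-determinant basis is a barycentric spanner [20]. The cap rule adapts randomized ski rental [21], and $\varphi$ also appears in a prophet inequality of Hill and Kertz [22]. Lemma 3 uses nested simulation [23, 24]. To our knowledge, the guarded estimate and its combination with exact repayment in the gauge of $K-A$ are new.

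## 8 Conclusions and Future Work

A bounded number of paths is enough to combine exact safety with almost minimal interference, precisely for the convex specifications. The number needed is independent of the model and of the rarity of failures.

*Future work.* Our results assume a known episodic model. They count accesses to the agent and treat real arithmetic, including the evaluation of $\nabla F$ and $\nabla^2F$, as exact. We have not analysed bit complexity or implemented the shields, and the constants are too large for direct use. We also leave open the optimal dependence on $d$ and the optimal number of rollouts. The exponential factor in Theorem 2(b) comes only from the stopping routine of Lemma 3.

## A Proofs

Sums along an episode may be telescoped under the expectation, because their terms are bounded and the expected length is finite. Ties in all maximizations and decompositions are broken lexicographically.

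### A.1 Shielding One Episode

**Proof of Lemma 1.** For each usable pair, choose a safe policy that takes it with positive probability. Select one of these policies uniformly at the start of the episode. The result is safe, since $K$ is convex. Its expected count is positive on every usable pair, so it lies in the relative interior of the flow polytope of $\mathcal M'$. The set $A$ is a linear image of this polytope, and a linear map sends the relative interior of a convex set onto that of its image. ∎

**Proof of Lemma 2.** Let $L=\ln(1/a)$. Clearly $X_\tau\le Z\le L$. For $0<x\le L$,
$$\Pr(Z<x)=ae^x,\qquad \mathbb E\min(x,Z)=\int_0^x(1-ae^y)\,dy=x-ae^x+a .$$
For $x>L$, these two quantities are $1$ and $L-1+a$. For $x=0$, both vanish. Hence, for all $x\in[0,\infty]$,
$$\Pr(Z<x)+\mathbb E\min(x,Z)\le a+\min(x,L). \tag{3}$$

Let $X$ be the total cost of the unshielded episode, which is independent of $Z$. The rule fires exactly when $X>Z$, and $X_\tau\le\min(X,Z)$. By (3), its price is at most $a+\mathbb E_\pi\min(X,L)$.

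The function $\min(X,L)$ takes values in $[0,L]$. By (2), its mean is at most $W(u)$ under every safe policy. Its mean under $\pi$ is therefore at most $W(u)+L\delta(\pi)$. ∎

**Proof of Lemma 3.** Consider any shield that makes $\pi$ safe. Its first replacement defines a takeover rule whose firing probability is the interference. Costs are nonnegative, so (2) gives $\mathbb EX_\tau\le W(u)$. Thus the infimum of the price over all rules is at most $W(u)+\mathrm{opt}(\pi)$. We come within $3\varepsilon$ of this infimum.

*Reducing the number of decisions.* Let $q=\lceil\ln(1/\varepsilon)/\varepsilon\rceil$. A step is a *checkpoint* if passing its proposal would raise $\lfloor X_k/\varepsilon\rfloor$. It is *final* if the new value would exceed $q$, which includes every unusable proposal. A rule is *coarse* if it fires only at checkpoints and never passes a final one. A coarse rule meets at most $q$ non-final checkpoints, and has $X_\tau<(q+1)\varepsilon\le\ln(e/\varepsilon)$.

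Any rule can be made coarse at an extra price of at most $2\varepsilon$. First, let it also fire when an independent cap rule with $a=\varepsilon$ fires. Applying (3) with $x$ equal to the original $X_\tau$ shows that this adds at most $\varepsilon$. The new rule has $X_\tau\le q\varepsilon$, so it passes no final checkpoint. Second, postpone firing to the first checkpoint at or after the firing step, and do not fire if there is none. This raises $X_\tau$ by less than $\varepsilon$.

*The best coarse rule.* At a checkpoint $h$, let $C(h)$ be one plus the cost accumulated so far. Define a value $P$ by backward induction:

- at the end of an episode, $P$ is the accumulated cost;
- at a final checkpoint, $P(h)=C(h)$;
- at a non-final checkpoint, $P(h)=\min\{C(h),Q(h)\}$, where $Q(h)$ is the expected value of $P$ at the next checkpoint or the end, if the proposal is passed.

Firing when $C\le Q$ is optimal among coarse rules. All values lie in $[0,H]$, where $H=1+(q+1)\varepsilon$.

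*Estimation.* Let $\hat Q(h)$ be the average of $\hat P$ over $k$ independent rollouts from $h$ to the next checkpoint or the end. Here $\hat P$ is defined recursively like $P$, with $\hat Q$ in place of $Q$. Sampling adds at most $H/\sqrt k$ to the mean absolute error at each level, and taking a minimum with $C$ does not increase the error. Hence $\mathbb E|\hat Q(h)-Q(h)|\le qH/\sqrt k$.

Our rule fires at a non-final checkpoint if $C\le\hat Q$, using fresh rollouts. The true value of its choice exceeds $P(h)$ by at most $|\hat Q(h)-Q(h)|$. Summing over at most $q$ decisions, its price exceeds the best coarse price by at most $q^2H/\sqrt k$. Take $k=\lceil(q^2H/\varepsilon)^2\rceil$. The number of rollouts is at most $q^2k^q$, which has the stated order. ∎

**Proof of Lemma 4.** Write $c_i=c_{\ell_i}$ and $V_i=V_{\ell_i}$. Since $\ell_i\in B$ and $x\in K\subseteq A$,
$$0\le\ell_i\cdot x-V_i(s_0)\le1. \tag{4}$$
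The $\ell_i$ average to $u$, and $f_u$ is optimal for $u$. Applying (2) from the state $s$ therefore gives $\bar U(s)=V_u(s)-\bar V(s)$. Substituting the definitions of the costs yields
$$\bar c(s,\alpha)+\sum_{s'}\mathcal P(s,\alpha,s')\bar U(s')-\bar U(s)=c_u(s,\alpha). \tag{5}$$
Since $V_u(s_0)\le u\cdot x$, averaging (4) gives $\bar U(s_0)\le1$. So $s_0$ is not hot. Terminal states have $\bar U=0$ and are not hot either.

Let $\tau$ belong to any rule that fires no later than $\rho$ and no later than the first hot state. The event $k<\tau$ is decided before $s_{k+1}$ is drawn. If it holds and $s_{k+1}$ is hot, then $\tau=k+1$. Hence
$$\mathbb E\sum_{k<\tau}(\gamma_i-c_i)(s_k,\alpha_k)=\mathbb E\big[U_i(s_\tau)\mathbf 1[s_\tau\text{ is hot}]\big],$$
and so
$$\mathbb EN_i(\tau)=\mathbb E\Big[\sum_{k<\tau}c_i(s_k,\alpha_k)+U_i(s_\tau)\Big]. \tag{6}$$
Averaging over $i$ and telescoping (5) gives
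$$\mathbb E\bar N(\tau)=\bar U(s_0)+\mathbb EX_\tau\le\Lambda. \tag{7}$$

*Claim 1.* Take the firing time of $\rho'$. The right side of (6) is the expected total of $c_i$ in the shielded episode. By (2), it equals $\ell_i\cdot z-V_i(s_0)$, where $z$ is the expected outcome. Since $\ell_1,\dots,\ell_d$ is a basis, $\mathbb EY=z$.

*Claim 2.* By Cramer's rule and maximality of the determinant, every $\ell\in\mathcal E$ is a combination of $\ell_1,\dots,\ell_d$ with coefficients in $[-1,1]$. All $N_i$ are nonnegative, so (4) gives
$$\|Y-x\|_{\mathcal E}\le\sum_{i\le d}|\ell_i\cdot(Y-x)|\le\sum_{i\le d}(N_i+1)\le2d\bar N+d .$$
The guard ensures $\bar N\le2R$, and (7) gives $\mathbb E\bar N\le\Lambda$. Both bounds follow from $R,\Lambda\ge1$.

*Claim 3.* Let $\tau^\circ$ be the earlier of the firing time of $\rho$ and the first visit to a hot state. By (6) and (7), both $\bar U(s_{\tau^\circ})$ and $\sum_{k<\tau^\circ}\bar\gamma(s_k,\alpha_k)$ have mean at most $\Lambda$. If $\rho'$ fires before $\rho$, one of the two exceeds $R$. By Markov's inequality, this has probability at most $2\Lambda/R$. Firing earlier does not increase $X_\tau$. ∎

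### A.2 Ledger Shields

We first derive four inequalities for $F$. If $\|g\|_\theta\le1/2$, integrating (F2) along the segment from $\theta$ to $\theta+g$ gives
$$\big(\nabla F(\theta+g)-\nabla F(\theta)\big)\cdot g\le\|g\|_\theta^2\int_0^1\frac{dt}{(1-t/2)^2}=2\|g\|_\theta^2, \tag{8}$$
$$F(\theta+g)-F(\theta)-\nabla F(\theta)\cdot g\le\|g\|_\theta^2\int_0^1\frac{(1-t)\,dt}{(1-t/2)^2}\le\|g\|_\theta^2. \tag{9}$$

Next, let $u^*\in B$ attain $v(\theta)$. For $0<\beta\le1$, restrict the integral defining $F$ to $(1-\beta)u^*+\beta B\subseteq B$. This shows
$$F(\theta)\ge d\ln\beta+(1-\beta)v(\theta)+F(\beta\theta).$$
Equality holds at $\beta=1$, so the derivative of the right side is nonnegative there. That is,
$$v(\theta)\le\theta\cdot\nabla F(\theta)+d. \tag{10}$$
Finally, let $u_0=\nabla F(0)\in B$. Since $F$ is convex and $F(0)=0$, the same inequality gives
$$F(\theta)\ge d\ln\beta+(1-\beta)v(\theta)+\beta\,u_0\cdot\theta. \tag{11}$$

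**Proof of Lemma 5.** Write $g_t=Y_t-x_t$ and $\theta_t=\eta D_{t-1}$. By (F1), Lemma 4 applies to every trusting episode. It gives
$$|u_t\cdot g_t|+\|g_t\|_{\theta_t}\le G,$$
and it bounds the conditional mean of $\|g_t\|_{\theta_t}^2$ by $3d\Lambda G$. Note that $\eta G\le1/2$. The Hessian of $F$ is continuous and positive definite, so by induction each $D_t$ is a bounded random variable. All expectations below therefore exist.

*The debt can be repaid.* For $t\le m$, let $u'=\nabla F(\eta D_t)\in B$. By (10) and (8),
$$v(D_t)\le u'\cdot D_{t-1}+u'\cdot g_t+\frac d\eta\le v(D_{t-1})+u_t\cdot g_t+2\eta\|g_t\|_{\theta_t}^2+\frac d\eta\le v(D_{t-1})+\Gamma .$$
If $m\ge1$, the test in Definition 6 succeeded at $t=m$, and if $m=0$, the debt is zero. In both cases the test failed at $t=m+1$. Hence
$$v(D_m)\le T-m<v(D_m)+\Gamma+1. \tag{12}$$
By (1), the required $x$ and $y$ exist.

*Safety.* Whether episode $t$ is trusting is decided before it starts. By Lemma 4(1), the expected sum of the $T$ outcomes is
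$$\mathbb E\Big[\sum_{t\le m}Y_t+(T-m)y\Big]=\mathbb E\Big[\sum_{t\le m}x_t+(T-m)x\Big].$$
The vector inside the second expectation always lies in the compact convex set $TK$. So does its mean.

*Interference.* Apply (11) with $\theta=\eta D_m$ and $\beta=1/T$. Using $v(D_m)\le T$, we get
$$v(D_m)\le\frac{F(\eta D_m)}\eta+\frac{d\ln T}\eta-\frac{u_0\cdot D_m}T+1 .$$
The conditional mean of $g_t$ lies in $A-K$, so that of $u_0\cdot g_t$ is at least $-W(u_0)\ge-1$. Hence $\mathbb E[u_0\cdot D_m]\ge-T$. Summing (9) over the trusting episodes bounds $F(\eta D_m)$, and we obtain
$$\mathbb E\,v(D_m)\le\mathbb E\sum_{t\le m}u_t\cdot g_t+3\eta Td\Lambda G+\frac{d\ln T}\eta+2. \tag{13}$$

Condition on the past of a trusting episode $t$, on $\pi_t$ and on the chosen rule. The policy $f_{u_t}$ incurs no cost $c_{u_t}$. So (2) and the choice of $x_t$ give
$$\mathbb E[u_t\cdot g_t]=\mathbb EX_\tau-W(u_t).$$
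The episode is touched only if the guarded rule fires. Therefore
$$\Pr(\text{episode }t\text{ is touched})+\mathbb E[u_t\cdot g_t]\le p_t-W(u_t).$$

Count all $T-m$ remaining episodes as touched. By (12) and (13), the expected number of touched episodes exceeds $\mathbb E\sum_{t\le m}(p_t-W(u_t))$ by at most
$$3\eta Td\Lambda G+\frac{d\Lambda}\eta+G+3=11.5\,d\Lambda T^{2/3}+5T^{1/3}+3\le20\,d\Lambda T^{2/3}.\qquad∎$$

**Proof of Theorem 1.** If $T<d^3$, the bound exceeds one, and the shield may follow a fixed safe policy. Otherwise, use the ledger shield with cap rules. Let $M=\lceil T^{1/3}/\Lambda\rceil\le T$, and take the parameter $a$ from $\{1/M,2/M,\dots,1\}$. All these rules satisfy $X_\tau\le\ln T$.

We choose $a$ with the bandit algorithm Exp3. For $M$ arms and losses in $[0,1]$, which may depend on the past, its expected total loss exceeds that of any fixed arm by at most $\sqrt{2TM\ln M}$ [25, Thm. 3.1].

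In a trusting episode, let the loss of arm $a$ be $\mathbf 1[\text{the guarded rule fires}]+X_\tau$ in an episode run with that arm. This lies in $[0,\Lambda]$, and it is observed for the chosen arm. Its conditional mean $p_t(a)$ is the price of the guarded rule. After episode $m$, let all losses be zero. Since $M\ln M\le2T^{1/3}$, every fixed $a$ satisfies
$$\mathbb E\sum_{t\le m}p_t\le\mathbb E\sum_{t\le m}p_t(a)+2\Lambda T^{2/3}.$$

Lemmas 2 and 4(3) give
$$p_t(a)-W(u_t)\le a+\delta(\pi_t)\ln(1/a)+2d\Lambda T^{-1/3}.$$
The right side is nonnegative, so we may sum it over all $t\le T$. By Lemma 5, the interference is at most
$$a+\bar\delta\ln(1/a)+24\,d\Lambda T^{-1/3}.$$
Take the least grid point $a\ge\bar\delta$. Then $a+\bar\delta\ln(1/a)\le\varphi(\bar\delta)+1/M$, and $1/M\le\Lambda T^{-1/3}$. ∎

**Proof of Theorem 2.** Choose $T=O\big((d/\varepsilon)^3\log^3(d/\varepsilon)\big)$ such that $25d\Lambda T^{-1/3}\le\varepsilon/4$. Then $T\ge d^3$ and $T\ge4e/\varepsilon$.

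Given a shield for $T$ episodes, draw $t$ uniformly from $\{1,\dots,T\}$. Simulate its first $t-1$ episodes against $\pi$, and run its episode $t$ for real. Each simulated episode needs at most one rollout from $s_0$, because the shield uses only the part up to the takeover. The expected outcome of the real episode is the expected average outcome of the $T$ episodes. The probability that it is touched is the expected fraction of touched episodes. Applied to Theorem 1, this proves (a) with $n=T$.

For (b), use the ledger shield with the rule of Lemma 3 for accuracy $\varepsilon/4$. This rule has $X_\tau\le\ln(4e/\varepsilon)\le\ln T$. Its rollouts are independent of the real future, so they count as private coins in Lemmas 4 and 5. By Lemmas 3 and 4(3),
$$p_t-W(u_t)\le\mathrm{opt}(\pi)+3\varepsilon/4+2d\Lambda T^{-1/3}.$$
Lemma 5 now gives safety and interference at most $\mathrm{opt}(\pi)+\varepsilon$. Each of the at most $T$ episodes additionally uses the rollouts of Lemma 3. ∎

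### A.3 Lower Bounds

**Proof of Theorem 3.** Since $K$ is closed and not convex, it contains points $x\ne y$ whose open segment misses $K$. Fix a rational $0<\kappa\le\min\{1/3,\varepsilon/2\}$. Let $w\colon\mathbb R\to\mathbb R^d$ be the affine map with $w(\kappa)=x$ and $w(1-\kappa)=y$.

The MDP moves uniformly to one of $N$ states. There, action $j\in\{0,1\}$ earns $w(j)$ and ends the episode. A deterministic policy is a string $b\in\{0,1\}^N$. It is safe if it has exactly $\kappa N$ or $(1-\kappa)N$ ones.

Fix a safe $n$-rollout shield, and let $g(b)$ be the probability that it executes action $1$. Safety gives $g(b)\notin(\kappa,1-\kappa)$ for *every* $b$. The shield reads at most $n+1$ bits of $b$. It is thus a randomized query algorithm that computes the total Boolean function $f(b)=\mathbf 1[g(b)\ge1-\kappa]$ with error at most $1/3$.

Nisan [26] proved that a total Boolean function computable with $k$ randomized queries and error at most $1/3$ has a deterministic decision tree of depth at most $Ck^3$, for an absolute constant $C$. Choose $N$ so that $\kappa N$ is an integer of size at least $C(n+1)^3$.

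A root-to-leaf path of the tree for $f$ fixes at most $\kappa N$ bits. These bits extend both to a string with $\kappa N$ ones and to a string with $(1-\kappa)N$ ones. The two strings are safe policies with the same value of $f$. For one of them, the probabilities of proposing and of executing action $1$ differ by at least $1-2\kappa$. The interference is at least this difference. ∎

**Proof of Theorem 4(a).** We may assume $\varepsilon\le1$. Put $\zeta=\varepsilon/5$ and $b=1-\varphi(\delta)$. Let $H$ be geometric on $\{1,2,\dots\}$ with parameter $p$, and let $k=\lceil\ln(1/\delta)/p\rceil$. Then $\Pr(H>k)<\delta$, and as $p\to0$,
$$p\,\mathbb E\big[H\,\mathbf 1[H\le k]\big]\longrightarrow\int_0^{\ln(1/\delta)}xe^{-x}\,dx=b .$$
Fix $p$ so that the left side is below $b+\zeta$. Set $\beta=\zeta p$ and $\nu=\zeta(b+\zeta)\le2\zeta$.

The MDP moves uniformly to one of $N$ states. There, *quit* ends the episode harmlessly. The action *go* enters the bad terminal state with probability $\beta$, and otherwise stays. Draw independent copies $H_1,\dots,H_N$ of $H$ once, before the first episode. In state $i$, the policy proposes *go* until it has been executed $H_i$ times, and then *quit*.

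Call the policy *typical* if at most $\delta N$ of the $H_i$ exceed $k$ and the others sum to at most $N(b+\zeta)/p$. Take $N\ge T/\zeta$ so large that this has probability at least $1-\zeta$. For a typical policy, quitting at once wherever $H_i>k$ leaves failure probability at most $\beta(b+\zeta)/p=\nu$. Hence $\mathrm{opt}(\pi)\le\delta$.

Now fix a safe online shield, and average over the policy and a uniformly random episode. By safety, the expected number of executed *go* actions is at most $\nu/\beta$. An untouched episode falls into one of three cases.

- It ends in the bad state. This has probability at most $2\zeta$.
- It visits a state $i$ visited in an earlier episode. This has probability at most $T/N\le\zeta$.
- It visits a fresh state, and the agent quits after an executed *go*.

At a fresh state, when the $j$-th *go* is passed in a so far untouched episode, the observations reveal only that $H_i\ge j$. The conditional probability of $H_i=j$ is therefore $p$. So the third case has probability at most $p\nu/\beta=b+\zeta$.

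The average interference is thus at least $\varphi(\delta)-4\zeta$. Some typical policy has interference at least $\varphi(\delta)-5\zeta$. ∎

**Proof of Theorem 4(b).** Let $p=T^{-1/3}$. Take a finite set of unit vectors in the plane such that every $Z$ with $|Z|\le T$ has $|Z\cdot e|\le1/2$ for some $e$ in the set. These vectors are the actions at $s_0$.

After action $e$, the episode ends with outcome $0$ with probability $1-p$. Otherwise it moves to one of two equally likely *decision states* belonging to $e$. There, action $\pm1$ earns $\pm e/p$ and ends the episode.

*A family of agents.* For each $|\theta|\le1$ we define an agent. It keeps a vector $Z_t$, starting from $Z_0=0$. In episode $t$, it proposes the first action $e_t$ in a fixed order with $|Z_{t-1}\cdot e_t|\le1/2$. It privately fills in its actions for the two decision states of $e_t$:

- with probability $|\theta\cdot e_t|$, both actions are the sign of $\theta\cdot e_t$;
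- otherwise, the two actions are opposite, in uniformly random order.

At all other decision states it proposes $+1$. Let $\xi_t$ be its proposal if a decision state of $e_t$ is reached, and let $\xi_t=0$ otherwise. It sets $Z_t=Z_{t-1}+\xi_te_t$. For $\theta=0$, all its policies are safe, and this is the agent of the theorem.

*An identity forced by safety.* The shield sees at most one of the two private actions in each episode. So the likelihood ratio of the observed process under $\theta$, relative to $\theta=0$, is $\prod_t(1+\xi_t\,\theta\cdot e_t)$. Let $O_t$ be the outcome of episode $t$, and take all expectations under $\theta=0$. Safety against every agent gives
$$\mathbb E\Big[\Big(\sum_tO_t\Big)\prod_t(1+\xi_t\,\theta\cdot e_t)\Big]=0\qquad\text{for all }|\theta|\le1 .$$
The linear part of this polynomial in $\theta$ vanishes. Taking its trace gives $\mathbb E\sum_tO_t\cdot Z_T=0$. Since $Z_t$ is a martingale,
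$$\mathbb E\sum_tO_t\cdot Z_t=0. \tag{14}$$

*Counting replacements.* Let $I_1$ be the expected number of episodes whose first proposal is replaced. Let $I_2$ be the expected number of other touched episodes.

If the first proposal is replaced, then $Z_t=Z_{t-1}$ and $|O_t|$ has conditional mean $1$. The episode contributes at least $-|Z_{t-1}|$ to (14). If the first proposal is passed, a decision state is reached with probability $p$. Then $O_t\cdot Z_t\ge1/(2p)$ if the second proposal is passed, and $O_t\cdot Z_t\ge-3/(2p)$ otherwise. Hence (14) implies
$$\frac{T-I_1}2\le\frac{2I_2}p+\mathbb E\sum_t|Z_{t-1}|\,\mathbf 1[\text{the first proposal of episode }t\text{ is replaced}]. \tag{15}$$

Let $N\sim\mathrm{Bin}(T,p)$ count the episodes that reach a decision state. Each raises $|Z_t|^2$ by at most $2$. By concavity of the square root,
$$|Z_t|\le\sqrt{2N}\le2\sqrt{pT}+\frac{(N-2pT)_+}{2\sqrt{pT}} .$$
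Moreover $(N-2pT)_+\le(N-pT)^2/(4pT)$, and the right side has mean at most $1/4$. Since $\sqrt{pT}=T^{1/3}\ge1$, the last term of (15) is at most $2T^{1/3}I_1+T/8$. Therefore
$$\frac{3T}8\le\frac52\,T^{1/3}(I_1+I_2),$$
and so $I_1+I_2\ge T^{2/3}/7$. ∎
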